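# Kernel classifiers on a Riemannian manifold with locally learned bandwidth and metric

Claude

*Autonomous unpublished manuscript*

**Summary:** The kernel rule on a compact $d$-dimensional manifold is known to be strongly consistent for deterministic bandwidths with $h_n\to0$ and $nh_n^d\to\infty$. We allow the bandwidth, the kernel and the distance to be chosen at each point as arbitrary functions of the labelled sample. We characterize the families of distances for which every such rule with shrinking windows and vanishing weights is consistent. The criterion combines a Besicovitch condition with a Vapnik–Chervonenkis condition. When it holds, all these rules are strongly consistent and obey a common exponential inequality. No assumption on the distribution and no logarithmic factor in the bandwidth is needed.

*AMS subject classification:* 62G20, 62G08, 62H30

*Key words and phrases:* Classification, kernel rule, local bandwidth, metric learning, strong consistency

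## 1 Introduction

Directions, rotations and shapes are naturally recorded as points of a Riemannian manifold $M$, and kernel smoothing of such data is now well developed (see Pelletier, 2005; Bae and Polonik, 2026). In classification, one observes $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ in $M\times\{0,1\}$ and builds a classifier $g_n:M\to\{0,1\}$. Its probability of error given the sample is denoted by $L(g_n)$, and the Bayes risk by $L^\star$. The rule is *weakly consistent* if $L(g_n)\to L^\star$ in probability, and *strongly consistent* if the convergence is almost sure.

Loubes and Pelletier (2008) proved that the kernel rule on a compact manifold is strongly consistent when $h_n\to0$ and $nh_n^d\to\infty$, extending a Euclidean theorem of Devroye and Krzyżak (1989). Their distance, kernel and bandwidth are fixed before the data are seen, and they leave the case of an unknown geometry open. In practice these ingredients are learned, often from the labels and separately at each point, as in Hastie and Tibshirani (1996).

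The available theory covers such rules only in part. The theorem of Stone (1977) gives weak consistency for weights that ignore the labels; see Hatko (2015) for nearest neighbor rules with random norms. Devroye et al. (1996, Chapters 25 and 26) treat data-dependent parameters that are common to all points. Choices depending on both the point and the labels are handled by uniform deviation bounds, which cost a factor $\log n$ in the number of observations per window (Einmahl and Mason, 2005; Balsubramani et al., 2019).

For one fixed distance, more is known about the $k$-nearest neighbor rule with deterministic $k$. In $\mathbb R^d$ it is strongly consistent as soon as $k\to\infty$ and $k/n\to0$ (Devroye et al., 1994). Building on Preiss (1983), Pestov (2025) showed that it is universally weakly consistent in a complete separable metric space exactly when the space has $\sigma$-finite Nagata dimension. In these spaces, Kumari and Pestov (2024) obtained strong consistency when there are no distance ties and $k/\log n\to\infty$. See Györfi et al. (2026) for recent work on regression.

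This paper determines when arbitrary local tuning preserves consistency. The answer is a necessary and sufficient combinatorial condition on the family of candidate distances. It holds for the geodesic distance and for local Mahalanobis distances of bounded eccentricity. In particular, the theorem of Loubes and Pelletier extends to learned local bandwidths under its original bandwidth conditions. The condition fails for general norms, however close to the Riemannian one, although tuning among these norms is harmless when the labels are not used. To our knowledge, the characterization is also new for Euclidean data.

Section 2 defines windows and the combinatorial conditions. The results are stated in Section 3 and proved in Section 4.

## 2 Notation and definitions

Throughout, $(M,g)$ is a compact connected Riemannian manifold without boundary, of dimension $d\ge1$. We write $d_g$ for the geodesic distance, $B(p,s)$ for the closed geodesic ball, and $|u|$ for the length of a tangent vector. We fix $h_0>0$ smaller than the injectivity radius.

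The volume density $\theta_p(q)$ is positive and continuous on $\{d_g(p,q)\le h_0\}$, and $\theta_p(p)=1$. For $h\le h_0$ and a function $K\geq0$ supported in $[0,1]$, the kernel of Pelletier (2005) is
$$K_h(p,q)=\frac{1}{\theta_p(q)\,h^d}\,K\!\left(\frac{d_g(p,q)}{h}\right).\tag{2.1}$$

Let $P$ be the law of $(X,Y)$, let $P_n$ be the empirical law, and let $\mu$, $\mu_n$ be their marginals on $M$. Let $\eta:M\to[0,1]$ be a Borel version of $\mathbb P(Y=1\mid X=p)$. For any estimate $\eta_n$, the classifier $g_n=\mathbf 1_{\{\eta_n>1/2\}}$ satisfies (Devroye et al., 1996, Theorem 2.2)
$$0\le L(g_n)-L^\star\le2\int_M|\eta_n-\eta|\,\mathrm d\mu.\tag{2.2}$$

A *dissimilarity* is a continuous function $\rho:M\times M\to[0,\infty)$ that vanishes exactly on the diagonal. Neither symmetry nor the triangle inequality is required. We fix an arbitrary nonempty family $\mathcal D$ of dissimilarities. For $\rho\in\mathcal D$ and $h>0$, the set
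$$W(p,\rho,h)=\{q\in M:\rho(p,q)\le h\}$$
is called a *window* with *center* $p$. Its *radius* is the largest geodesic distance from $p$ to one of its points.

A finite family of windows is a *Besicovitch family* if the windows have a common point and none contains the center of another. A class of sets *shatters* a finite set $T$ if every subset of $T$ is the intersection of $T$ with a member of the class.

**Definition 2.1** A set $E\subset M$ is *tame* if it has the following two properties.

**(B)** There are $r>0$ and an integer $b\ge1$ such that every Besicovitch family of windows with centers in $E$ and radii less than $r$ has at most $b$ members.

**(V)** There are $r>0$ and an integer $v\ge1$ such that, for each $p\in E$, the windows with center $p$ and radius less than $r$ shatter no subset of $E$ with more than $v$ points.

Both properties pass to subsets. For a tame set we use the same $r$ in both.

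Our examples come from *norm fields*, that is, continuous functions $\|\cdot\|$ on $TM$ that restrict to a norm on each tangent space. Let $c(p)=\min\{\|u\|:u\in T_pM,\ |u|=h_0\}$. The associated dissimilarity is
$$\rho(p,q)=\min\{\|\exp_p^{-1}q\|,c(p)\}\ \text{ if } d_g(p,q)\le h_0,\qquad \rho(p,q)=c(p)\ \text{ otherwise}.$$
Its windows of radius less than $h_0$ are the images under $\exp_p$ of the norm balls $\{\|u\|\le h\}$ contained in $\{|u|<h_0\}$. For $\Lambda\ge1$, let $\mathcal N_\Lambda$ be the family obtained from all fields with $|u|\le\|u\|\le\Lambda|u|$. Let $\mathcal Q$ be the family obtained from all fields of inner product norms.

## 3 Kernel classification rules

A *tuned rule* examines the labelled sample and the point $p$ to be classified. It then selects a dissimilarity $\rho\in\mathcal D$, a bandwidth $h>0$, and a nonincreasing function $K:[0,\infty)\to[0,\infty)$ vanishing on $(1,\infty)$. It sets
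$$w_{ni}(p)=\frac{K(\rho(p,X_i)/h)}{\sum_{j=1}^nK(\rho(p,X_j)/h)},\qquad \eta_n(p)=\sum_{i=1}^nw_{ni}(p)Y_i,\qquad g_n=\mathbf 1_{\{\eta_n>1/2\}}.\tag{3.1}$$
Let $\tau_n(p)$ be the larger of $\max_iw_{ni}(p)$ and the radius of $W(p,\rho,h)$. If the denominator vanishes, we set $w_{ni}(p)=0$ and $\tau_n(p)=1$. The only restriction on the selection is that $w_{ni}$ and $\tau_n$ be jointly measurable in $p$ and the sample.

The rule is *admissible* for $P$ if, with probability one, $\tau_n\to0$ in $\mu$-measure. Thus the windows must shrink, and no single observation may keep a fixed share of the vote. Our main result is the following.

**Theorem 3.1** *For any family $\mathcal D$, the following statements are equivalent.*

*(a) $M$ is a countable union of tame sets.*

*(b) For every $P$ and every $\varepsilon>0$, there are constants $\tau,c,C>0$ and events $\Omega_n$ with $\mathbb P(\Omega_n)\ge1-Ce^{-cn}$ on which all tuned rules simultaneously satisfy*
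$$\int_M|\eta_n-\eta|\,\mathrm d\mu\le\varepsilon+\mu\{p:\tau_n(p)\ge\tau\}.$$

*(c) For every $P$, every admissible tuned rule is strongly consistent.*

*(d) For every $P$, every admissible tuned rule is weakly consistent.*

Call a tuned rule *label-free* if its selection depends only on $p$ and $X_1,\dots,X_n$. The next statement shows that (V) is the additional condition required by the use of the labels.

**Proposition 3.2** *Every admissible label-free rule is weakly consistent, for every $P$, if and only if $M$ is a countable union of sets with property (B).*

All three possible situations occur on every manifold of dimension at least two.

**Proposition 3.3**

*(i) If $\mathcal D=\{d_g\}$ or $\mathcal D=\mathcal Q\cap\mathcal N_\Lambda$, then $M$ is tame.*

*(ii) If $d\ge2$, $\Lambda>1$ and $\mathcal D=\mathcal N_\Lambda$, then $M$ has property (B) but is not a countable union of tame sets.*

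*(iii) If $d\ge2$ and $\mathcal D=\mathcal Q$, then $M$ is not a countable union of sets with property (B).*

For the kernel (2.1), we obtain the following.

**Corollary 3.4** *Let $K\ge0$ be continuous, positive on $[0,1/2]$ and zero on $[1,\infty)$. Let $H_n(p)\in(0,h_0]$ be a measurable function of $p$ and the labelled sample such that, with probability one,*
$$H_n\to0\quad\text{and}\quad nH_n^d\to\infty\qquad\text{in $\mu$-measure}.\tag{3.2}$$
*Assume either that $K$ is nonincreasing or that $H_n$ does not depend on $p$. Then the majority vote with weights $K_{H_n(p)}(p,X_i)$ is strongly consistent.*

Theorem 3.1 of Loubes and Pelletier (2008) is the case where $H_n$ depends neither on $p$ nor on the sample.

Theorem 3.1 also covers nearest neighbor rules in which all observations tied with the $k$-th neighbor vote. The distance may be any member of $\mathcal Q\cap\mathcal N_\Lambda$, and $k$ any integer in $[k_n,k_n']$, where $k_n\to\infty$ and $k_n'/n\to0$. Both may be chosen at each point from the labels.

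Two limits of scope should be noted. The theorem does not assert that a given selector is admissible, although this can be enforced by restricting its range as above. Also, our counterexamples use $K=\mathbf 1_{[0,1]}$, so we make no claim of necessity for rules confined to one continuous kernel.

## 4 Proofs

Section 4.1 derives a maximal inequality from (B). Section 4.2 uses it to control all windows at once. Theorem 3.1 is proved in Section 4.3, and the other statements in Sections 4.4 to 4.6.

### 4.1 Covering by windows

Fix a countable set $\mathcal D_0\subset\mathcal D$ that is dense for the uniform norm. A pair $(\rho,h)$ is *basic* if $\rho\in\mathcal D_0$ and $h$ is a positive rational. Let $\mathcal W_p^r$ be the countable class of windows with center $p$, radius less than $r$, and basic parameters. The radius is upper semicontinuous in $(p,h)$, so the suprema over $\mathcal W_p^r$ used below are measurable.

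**Lemma 4.1** *Let $W=W(p,\rho,h)$ have radius less than $r$, and let $T\subset M$ be finite. There are a basic pair $(\rho',h')$ and $\delta>0$ such that, for all $p'\in B(p,\delta)$, the window $W(p',\rho',h')$ has radius less than $r$, contains $B(q,\delta)$ for $q\in T\cap W$, and is disjoint from $B(q,\delta)$ for $q\in T\setminus W$.*

**Proof:** Take $r'<r$ larger than the radius of $W$. On the compact set $\{q:d_g(p,q)\ge r'\}\cup(T\setminus W)$ we have $\rho(p,\cdot)>h$, and hence $\rho(p,\cdot)\ge h''$ for some $h''>h$. Choose a rational $h'\in(h,h'')$. By uniform continuity, the conclusion holds when $\rho'$ is close enough to $\rho$ and $\delta<r-r'$ is small enough. □

This has two consequences. First, a window with center $p$ and radius less than $r$ contains the same observations as some member of $\mathcal W_p^r$. Second, Besicovitch families and shattered sets persist under small displacements of the points involved. Hence each of (B) and (V) passes from a set to its closure.

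For metric balls and convex sets, inequalities of the next type come from covering theorems that order the sets by size (Morse, 1947; Aldaz, 2021). General windows have no useful order. We use instead a folklore greedy construction of independent sets in directed graphs.

**Lemma 4.2** *Let $E$ be a Borel set with property (B). For all finite Borel measures $\mu,\nu$ on $M$ and all $\lambda>0$,*
$$\mu\{p\in E:\nu(W)>\lambda\mu(W)\text{ for some }W\in\mathcal W_p^r\}\le\frac{2b}{\lambda}\,\nu(M).$$

**Proof:** Let $A$ be the set on the left. For $p\in A$, let $W_p$ be the first suitable window in an enumeration of the basic pairs, and put $W_p^*=\{q\in A:p\in W_q\}$.

Let $A'\subset A$ be a Borel set of positive measure. By Fubini's theorem,
$$\int_{A'}\mu(A'\cap W_p)\,\mu(\mathrm dp)=\int_{A'}\mu(A'\cap W_p^*)\,\mu(\mathrm dp).$$
Moreover, $W_p$ is a neighborhood of $p$, and almost every $p\in A'$ lies in the support of $\mu|_{A'}$. So some $p\in A'$ satisfies
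$$\mu(A'\cap W_p)>0\quad\text{and}\quad\mu(A'\cap W_p^*)\le\mu(A'\cap W_p).$$

Starting from $A'=A$, select such a point and remove $W_p\cup W_p^*$ from $A'$. Repeat by transfinite induction, taking intersections at limit stages. Each step removes a positive mass, at most $2\mu(W_p)$. The process therefore reaches a null set at a countable ordinal.

No selected window contains the center of another. By (B), each point of $M$ lies in at most $b$ of them. Summing over the selected points,
$$\mu(A)\le2\sum\mu(W_p)\le\frac2\lambda\sum\nu(W_p)\le\frac{2b}\lambda\,\nu(M).\qquad\square$$

### 4.2 Auxiliary results

For a Borel set $S$, put $\Delta_n(S)=\sum_{y=0}^1|(P_n-P)(S\times\{y\})|$. Given an integer $k\ge1$ and $\tau>0$, define
$$D_n(p)=\sup_{W\in\mathcal W_p^\tau}\frac{\Delta_n(W)}{\mu(W)+k/n}.$$

We use two standard facts. First, if $\mathcal A$ is a countable class of measurable subsets of a set $U$, with Vapnik–Chervonenkis dimension at most $v$, then
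$$\mathbb E\sup_{A\in\mathcal A}|(P_n-P)(A)|\le C_0\sqrt{vP(U)/n},\tag{4.1}$$
where $C_0$ is universal (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Second, let $\Gamma$ be a compact set of samples with probability at least $1/2$. Let $d_\Gamma$ be the least number of pairs that must be changed to bring the sample into $\Gamma$. Then
$$\mathbb P(d_\Gamma\ge\alpha n)\le2e^{-\alpha^2n}.\tag{4.2}$$
Indeed, with $m=\mathbb Ed_\Gamma$, the inequality of McDiarmid (1989) gives $\mathbb P(\Gamma)\le e^{-2m^2/n}$ and $\mathbb P(d_\Gamma\ge\alpha n)\le e^{-2(\alpha n-m)_+^2/n}$. Multiplying these bounds yields (4.2).

The next lemma is the main step. As in Alexander (1987), deviations on small windows are governed by the mass of their union. The maximal inequality bounds this mass on average over the center, and this removes the logarithmic factor.

**Lemma 4.3** *Let $E$ be closed and tame, and let $0<\lambda<1$. If $k$ is large enough and $\tau$ is small enough, then for all $n$,*
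$$\mathbb P\big(\mu\{p\in E:D_n(p)>\lambda\}>\lambda\big)\le2\exp\left(-\frac{n\lambda^4}{256\,b^2}\right).$$

**Proof:** Let $\tau\le r$. For $t>0$, consider the windows $W\in\mathcal W_p^r$ with $\mu(W)<t$. Let $U_t(p)$ be their union. Let $Z_t(p)$ be the supremum of $\Delta_n(W\cap E)$ over them, with $Z_t(p)=0$ if there are none.

Lemma 4.2, with $\nu$ the unit mass at $q$, gives $\mu\{p\in E:q\in U_t(p)\}\le2bt$. This is a form of Stone's lemma. Integrating in $q$, we get
$$\int_E\mu(U_t(p))\,\mu(\mathrm dp)\le2bt.$$
By (V), inequality (4.1) applies to the sets $(W\cap E)\times\{y\}$ for each $y$. With Jensen's inequality, it yields
$$\mathbb E\int_EZ_t\,\mathrm d\mu\le2C_0\sqrt{2bvt/n}.$$
Put $t_j=2^jk/n$. Every window satisfies $t_{j-1}\le\mu(W)+k/n<t_j$ for some $j\ge1$. Therefore
$$\mathbb E\int_E\sup_{W\in\mathcal W_p^r}\frac{\Delta_n(W\cap E)}{\mu(W)+k/n}\,\mu(\mathrm dp)\le\sum_{j\ge1}\frac2{t_j}\,\mathbb E\int_EZ_{t_j}\,\mathrm d\mu\le C_1\sqrt{\frac{bv}k},\tag{4.3}$$
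with $C_1$ universal.

We next account for the points outside $E$. Let $E_\tau=\{q:0<d_g(q,E)<\tau\}$, and let $\nu_n$ be the restriction of $\mu_n+\mu$ to $E_\tau$. For $p\in E$ and $W\in\mathcal W_p^\tau$, we have $\Delta_n(W)\le\Delta_n(W\cap E)+\nu_n(W)$. Apply Markov's inequality to the first term and Lemma 4.2 to the second, both at level $\lambda/4$:
$$\mathbb E\,\mu\{p\in E:D_n(p)>\lambda/2\}\le\frac4\lambda\left(C_1\sqrt{bv/k}+4b\,\mu(E_\tau)\right).$$
Since $\mu(E_\tau)\to0$ as $\tau\to0$, the right side is less than $\lambda/4$ for large $k$ and small $\tau$, whatever $n$. By Markov's inequality and inner regularity, there is then a compact set $\Gamma$ of samples, of probability at least $1/2$, on which
$$\mu\{p\in E:D_n(p)>\lambda/2\}\le\lambda/2.$$

Finally, let $\alpha=\lambda^2/(16b)$, and suppose that the sample differs from a member of $\Gamma$ in at most $\alpha n$ pairs. Let $\nu$ give mass $1/n$ to the old and to the new location of each changed pair. Then $\nu(M)\le2\alpha$, and the values of $\Delta_n(W)$ for the two samples differ by at most $\nu(W)$. By Lemma 4.2, we have $\nu(W)\le\lambda\mu(W)/2$ for all $W\in\mathcal W_p^\tau$, except for $p$ in a subset of $E$ of measure at most $8b\alpha/\lambda=\lambda/2$. Hence $\mu\{p\in E:D_n(p)>\lambda\}\le\lambda$ for our sample. The lemma follows from (4.2). □

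**Lemma 4.4** *Let $E$ be a Borel set with property (B), and let $\lambda>0$. If $\tau$ is small enough, then for all $p\in E$ outside a set of measure at most $\lambda$,*
$$\int_W|\eta-\eta(p)|\,\mathrm d\mu\le\lambda\mu(W)\qquad\text{for all }W\in\mathcal W_p^\tau.\tag{4.4}$$

**Proof:** Choose a Lipschitz function $\varphi$ such that $f=|\eta-\varphi|$ has integral at most $\lambda^2/(3+6b)$. By Markov's inequality and Lemma 4.2, outside a set of measure at most $\lambda$ we have both $f(p)\le\lambda/3$ and $\int_Wf\,\mathrm d\mu\le\lambda\mu(W)/3$ for all $W\in\mathcal W_p^r$. It remains to take $\tau\le r$ with $\tau\operatorname{Lip}(\varphi)\le\lambda/3$. □

**Lemma 4.5** *Assume statement (a) of Theorem 3.1, and let $0<\lambda\le1/4$. There are $k,\tau,c,C>0$ such that, with probability at least $1-Ce^{-cn}$, the following hold for all $p$ in a set $G_n$ with $\mu(G_n)\ge1-\lambda$. For every $W\in\mathcal W_p^\tau$,*
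$$|\mu_n(W)-\mu(W)|\le\lambda\,(\mu(W)+k/n),\tag{4.5}$$
*and for every window $W$ with center $p$ and radius less than $\tau$,*
$$\Big|\sum_{i:X_i\in W}(Y_i-\eta(p))\Big|\le6\lambda\,n\mu_n(W)+k.\tag{4.6}$$

**Proof:** Choose closed tame sets $E_1,\dots,E_m$ whose union has measure at least $1-\lambda/3$. Apply Lemmas 4.3 and 4.4 to each of them, with $\lambda/(3m)$ in place of $\lambda$ and with common values of $k$ and $\tau$. With the stated probability, both $D_n(p)\le\lambda$ and (4.4) hold on a set $G_n$ of measure at least $1-\lambda$. This gives (4.5).

For (4.6), Lemma 4.1 allows us to assume that $W\in\mathcal W_p^\tau$. The inequality is trivial if $n\mu_n(W)<k$. Otherwise (4.5) gives
$$\mu(W)+k/n\le\frac{2\mu_n(W)}{1-\lambda}\le3\mu_n(W),$$
and so
$$\frac1n\Big|\sum_{i:X_i\in W}(Y_i-\eta(p))\Big|\le\Delta_n(W)+\int_W|\eta-\eta(p)|\,\mathrm d\mu\le2\lambda\Big(\mu(W)+\frac kn\Big)\le6\lambda\mu_n(W).\qquad\square$$

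### 4.3 Proof of Theorem 3.1

**(a) implies (b).** Work on the event of Lemma 4.5, which does not depend on the rule. Decrease $\tau$ so that $k\tau\le\lambda$. Let $p\in G_n$ satisfy $\tau_n(p)<\tau$, and write
$$K_i=K(\rho(p,X_i)/h),\qquad I_s=\{i:K_i>s\}\quad(s>0).$$
Since $K$ is nonincreasing and vanishes beyond $1$, each nonempty $I_s$ indexes the observations in a window $W(p,\rho,h')$ with $0<h'\le h$. Hence (4.6) gives
$$\Big|\sum_iK_i(Y_i-\eta(p))\Big|\le\int_0^{\max_iK_i}\big(6\lambda|I_s|+k\big)\,\mathrm ds=6\lambda\sum_iK_i+k\max_iK_i.$$
Thus $|\eta_n(p)-\eta(p)|\le6\lambda+k\tau\le7\lambda$. Since $|\eta_n-\eta|\le1$ everywhere,
$$\int_M|\eta_n-\eta|\,\mathrm d\mu\le8\lambda+\mu\{\tau_n\ge\tau\},$$
which proves (b).

By the Borel–Cantelli lemma and (2.2), (b) implies (c). Clearly (c) implies (d).

**(d) implies (a).** Suppose that (a) fails. Let $F$ be the set of points having no open neighborhood that is a countable union of tame sets. It is closed. By the Lindelöf property, $M\setminus F$ is a countable union of tame sets. Consequently $F\ne\emptyset$, and $F\cap O$ is not tame for any open set $O$ meeting $F$.

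We shall construct a distribution and an admissible rule that is inconsistent. There are two cases, which share the following scheme.

*The cells.* At each level $l\ge0$ we build finitely many disjoint closed balls centered in $F$, called cells, with positive masses $m(A)$. Level $0$ has one cell, of mass $1$ and radius at most $1$.

To refine a cell $A=B(a,s)$ of level $l-1$, we choose finitely many points of $F\cap B(a,s/4)$, and finitely many windows of radius less than $s/4$ centered at some of these points. The children of $A$ are disjoint balls of radius $\delta<s/4$ around the chosen points, and they share the mass $m(A)$. We take $\delta$ so small that Lemma 4.1 applies to all the chosen windows, with $T$ the set of all points named in the step. The windows supplied by that lemma are called *perturbed windows*. They lie in $A$ and have radius less than $4^{-l}$.

The masses define a probability measure $\mu_0$ which, for every $l$, is carried by the cells of level $l$.

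*The default choice.* Fix $\rho_0\in\mathcal D$. By default, the rule uses $\rho_0$, the kernel $\mathbf 1_{[0,1]}$, and a bandwidth exceeding the $\lceil\sqrt n\rceil$-th smallest of the $\rho_0(p,X_i)$ by $1/n$. Almost surely this bandwidth tends to $0$ at every point of the support of $\mu$. By compactness, so does the radius. The default choice is therefore admissible for every distribution. We alter it only along a sequence $n_1<n_2<\cdots$, and always keep the same kernel.

*Case 1: no nonempty set $F\cap O$, with $O$ open, has property (B).* This case adapts the constructions of Preiss (1983) and Pestov (2025) for balls.

Fix $0<\varepsilon<1$. In a cell $A$ of level $l-1$, choose a Besicovitch family of $J>2^l/\varepsilon$ windows, with a common point $q_A$. The children surround the $J$ centers and have equal masses. Every point of a child then has a perturbed window that contains $q_A$ and meets no other child. Put
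$$\mu_1=\sum_{l\ge1}2^{-l}\sum_{A\text{ of level }l-1}m(A)\,\delta_{q_A},\qquad P=(1-\varepsilon)\,\mu_0\otimes\delta_0+\varepsilon\,\mu_1\otimes\delta_1.$$
Since $\mu_0$ has no atoms and $\mu_1$ is atomic, $L^\star=0$.

The pair $(q_A,1)$ has probability at least $\varepsilon2^{-l}m(A)>m(A)/J$. By the law of large numbers, we can choose $n_l$ so that the following holds with probability at least $1-2^{-l}$. For every $A$ of level $l-1$, the occurrences of $(q_A,1)$ in the sample of size $n_l$ number at least $l$, and outnumber the observations labelled $0$ in any one child of $A$.

For $n=n_l$, let the rule use the perturbed windows at all points of the cells of level $l$. On the event just described, it predicts $1$ and has $\tau_n\le1/l$ at these points. By the Borel–Cantelli lemma, the rule is admissible, and almost surely $L(g_{n_l})\ge1-\varepsilon$ for all large $l$. Note that this rule is label-free.

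*Case 2: some nonempty set $F\cap O$, with $O$ open, has property (B).* Then (V) fails on every nonempty relatively open subset of $F\cap O$. Take the cell of level $0$ inside $O$.

In a cell $A$ of level $l-1$, choose a point $p_A$, points $q_1,\dots,q_J$, and $2^J$ windows with center $p_A$ that shatter $\{q_1,\dots,q_J\}$. The number $J=J_l$ is fixed below. No $q_j$ equals $p_A$, since $p_A$ lies in all these windows. Give mass $m(A)/5$ to the *central* child around $p_A$, and mass $4m(A)/(5J)$ to each of the $J$ *outer* children. Let $X$ have law $\mu_0$, and let $\eta\equiv1/3$.

An observation has label $1$ and falls in an outer child of $A$ with probability $4m(A)/15$. It has label $0$ and falls in the central child with probability $2m(A)/15$. Neither number depends on $J$. We may therefore choose $n_l$ first, so that with probability at least $1-2^{-l}$, in every $A$ of level $l-1$, the observations of the first kind number at least $l$ and outnumber those of the second kind. We then take $J\ge2^ln_l^2$. With probability at least $1-2^{-l}$, no outer child of level $l$ contains two observations.

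For $n=n_l$ and $p$ in the central child of $A$, let the rule use the perturbed window that contains the outer children holding an observation labelled $1$ and misses the other outer children. On the two events above, all votes for $0$ come from the central child. Hence $g_n(p)=1$ and $\tau_n(p)\le1/l$.

The rule is again admissible by the Borel–Cantelli lemma. The central children have total mass $1/5$, so almost surely, for all large $l$,
$$L(g_{n_l})-L^\star=\tfrac13\,\mu\{g_{n_l}=1\}\ge\tfrac1{15}.$$
In both cases (d) fails. □

**Remark 4.6** Suppose that $\mathcal D$ consists of the distance alone, and take $h$ itself as the radius of a window. Then Lemma 4.1 is immediate, and the rest of the proof uses only completeness and separability of the space. Property (V) is automatic because concentric balls are nested, and (a) holds whenever the Nagata dimension is $\sigma$-finite. Statements (b) and (c) therefore hold in all the spaces identified by Pestov (2025), with distance ties allowed.

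### 4.4 Proof of Proposition 3.2

For necessity, define $F$ as in Section 4.3, with property (B) in place of tameness. Case 1 then applies and produces a label-free rule.

For sufficiency we follow Stone (1977). Let $X$ be independent of the sample, and write $w_i=w_{ni}(X)$. Admissibility gives $\tau_n(X)\to0$ in probability. Since the weights ignore the labels,
$$\mathbb E\Big(\sum_iw_i(Y_i-\eta(X_i))\Big)^2\le\mathbb E\max_iw_i\to0.$$
For a Lipschitz function $\varphi$ and $f=|\eta-\varphi|$, we also have
$$\sum_iw_i|\eta(X_i)-\eta(X)|\le f(X)+\operatorname{Lip}(\varphi)\,\tau_n(X)+\sum_iw_if(X_i).$$

Let $E$ be a closed set with property (B). Suppose that $X\in E$, $\tau_n(X)<r$ and $\sum_iw_if(X_i)>\lambda$. By the level set decomposition of Section 4.3, some $W\in\mathcal W_X^r$ contains at least one observation, and the average of $f$ over the observations in $W$ exceeds $\lambda$. Then $\int_Wf\,\mathrm d\tilde\mu>\lambda\tilde\mu(W)/2$, where $\tilde\mu$ is the empirical measure of $X,X_1,\dots,X_n$. By exchangeability and Lemma 4.2 applied to $\tilde\mu$, this event has probability at most $4b\lambda^{-1}\int f\,\mathrm d\mu$.

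This integral can be made arbitrarily small. Hence $(\eta_n(X)-\eta(X))\mathbf 1_E(X)\to0$ in probability. Countably many such sets cover $M$, so $\mathbb E\int|\eta_n-\eta|\,\mathrm d\mu\to0$. We conclude by (2.2). □

### 4.5 Proof of Proposition 3.3

We first prove (B) for $\mathcal N_\Lambda$, by a version of Stone's cone argument. The map $\exp_p^{-1}\circ\exp_q$ depends smoothly on $(p,q)$ near the diagonal and is the identity when $p=q$. By compactness, there is $0<r<h_0/2$ such that it is $2$-Lipschitz on $\{|u|<r\}$ whenever $d_g(p,q)<r$.

Consider a Besicovitch family with at least two members, radii less than $r$, centers $p_i$ and common point $q$. No center equals $q$, so the vectors $u_i=\exp_q^{-1}p_i$ are nonzero. Suppose that $s=|u_2|/|u_1|\le1$ and
$$\left|\frac{u_1}{|u_1|}-\frac{u_2}{|u_2|}\right|\le\frac1{2\Lambda}.$$
Let $\Phi=\exp_{p_1}^{-1}\circ\exp_q$ and $z=\exp_{p_1}^{-1}q$. Following the geodesic from $q$ to $p_1$ shows that $\Phi(su_1)=(1-s)z$ and $|z|=|u_1|$. In the norm that defines the first window,
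$$\|\Phi(u_2)\|\le(1-s)\|z\|+2\Lambda|u_2-su_1|\le(1-s)\|z\|+s|z|\le\|z\|.$$
That window contains $q$, so it contains $p_2$, a contradiction. The unit vectors $u_i/|u_i|$ are thus $1/(2\Lambda)$-separated, and (B) holds with $b=\lceil(1+4\Lambda)^d\rceil$.

*(i)* In $T_pM$, the small windows are the sets where certain functions in a vector space of dimension $d(d+1)/2+1$ are nonnegative. This space is spanned by the quadratic forms and the constants, and its dimension bounds the Vapnik–Chervonenkis dimension (Devroye et al., 1996, Theorem 13.9). Hence (V) holds. Small geodesic balls are the case $\Lambda=1$.

For the negative assertions, Baire's theorem and Lemma 4.1 reduce the task to showing that no nonempty open set has the property in question. We shall use the fact that a norm on one tangent space extends to a norm field. To see this, transport it by a local orthonormal frame and form $(\chi\|\cdot\|^2+(1-\chi)|\cdot|^2)^{1/2}$ with a cutoff function $\chi$. This preserves inner product norms and the bounds defining $\mathcal N_\Lambda$.

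Fix a point $p$ of the open set and pairwise nonparallel unit vectors $e_1,\dots,e_J\in T_pM$. Put $q_j=\exp_p(se_j)$, where $s>0$ is arbitrarily small.

*(ii)* For $I\subset\{1,\dots,J\}$, define
$$\|u\|_I=\max\Big\{|u|,\ (1+\delta)\max_{j\notin I}|\langle u,e_j\rangle|\Big\},$$
an empty maximum being $0$. For small $\delta\in(0,\Lambda-1]$, we have $\|e_j\|_I=1$ if $j\in I$, and $\|e_j\|_I=1+\delta$ otherwise. The windows $\exp_p\{\|u\|_I\le s\}$ have radius at most $s$ and shatter $\{q_1,\dots,q_J\}$. So (V) fails.

*(iii)* Let $z_j=\exp_{q_j}^{-1}p$. The image of the segment $[-z_j,z_j]$ under $\exp_{q_j}$ is $\{\exp_p(te_j):0\le t\le2s\}$. It contains $p$ and no $q_i$ with $i\ne j$. The same is true of the image of a sufficiently thin ellipsoid having this segment as its major axis. These $J$ windows have radius $s$ and form a Besicovitch family. So (B) fails. □

### 4.6 Proof of Corollary 3.4

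Take $\mathcal D=\{d_g\}$, so that $M$ is tame. We work on the almost sure event on which (3.2) holds and, for each rational $\lambda\in(0,1/4]$, the conclusion of Lemma 4.5 holds for all large $n$. Put
$$m_n(p)=n\mu\big(B(p,H_n(p)/2)\big),\qquad N_n(p)=n\mu_n\big(B(p,H_n(p)/2)\big).$$

Apply Lemma 4.2 with $\nu$ the Riemannian volume, and let the level tend to infinity. It follows that, for $\mu$-almost every $p$, the ratio $\mu(B(p,s))/s^d$ is bounded away from zero for small $s$. Hence $m_n\to\infty$ in $\mu$-measure.

By right continuity, (4.5) holds for all balls $B(p,s)$ with $s<\tau$. It gives $N_n\ge m_n/2$ whenever $p\in G_n$, $H_n<\tau$ and $m_n\ge k$. As $\lambda$ is arbitrary,
$$\mu\{N_n<m_n/2\}\to0,\qquad\text{and so}\qquad N_n\to\infty\text{ in $\mu$-measure}.\tag{4.7}$$

Since $\theta_p(q)\to1$ uniformly as $d_g(p,q)\to0$, deleting the factor $\theta_p$ changes the weighted average of the labels by a quantity tending to zero in $\mu$-measure. Let $\eta_n$ be the average with weights $K(d_g(p,X_i)/H_n(p))$. By (2.2), it suffices to show that $\eta_n\to\eta$ in $\mu$-measure. Write $\kappa=\min_{[0,1/2]}K>0$.

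If $K$ is nonincreasing, then $\eta_n$ comes from a tuned rule whose largest weight is at most $K(0)/(\kappa N_n)$. This rule is admissible by (3.2) and (4.7), and Theorem 3.1(b) applies.

Suppose now that $H_n$ does not depend on $p$, and put $N_n'(p)=n\mu_n(B(p,H_n))$. As in Lemma 4.3 of Loubes and Pelletier (2008), every ball of radius $h\le h_0$ is covered by at most $C_2$ Borel sets of diameter at most $h/2$, where $C_2$ depends only on $M$. The $\mu$-integral of $1/\mu(B(p,h/2))$ over each such set is at most $1$. Therefore
$$\int_M\frac{N_n'}{m_n}\,\mathrm d\mu=\frac1n\sum_{i=1}^n\int_{B(X_i,H_n)}\frac{\mu(\mathrm dp)}{\mu(B(p,H_n/2))}\le C_2.$$
Together with (4.7), this gives
$$\limsup_n\mu\{N_n'>RN_n\}\le2C_2/R\qquad\text{for every }R>0.$$

Given $\delta>0$, approximate $K$ within $\delta$, uniformly on $[0,1]$, by a step function $\sum_{j=1}^Jc_j\mathbf 1_{[0,j/J]}$. Apply (4.6) to each of the balls $B(p,jH_n/J)$. For large $n$ and $p\in G_n$ with $N_n(p)>0$, we obtain
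$$|\eta_n(p)-\eta(p)|\le\frac{\delta N_n'(p)+\big(6\lambda N_n'(p)+k\big)\sum_j|c_j|}{\kappa N_n(p)}.$$
Let $n\to\infty$, then $\lambda\to0$, then $\delta\to0$, and finally $R\to\infty$. This shows that $\eta_n\to\eta$ in $\mu$-measure. □
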